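\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\textit{Indetermination} and the cost of hiding a copula exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A possibly randomized statistic of an i.i.d.\ sample in $[-1,1]^d$ is called \textit{blind} when its law depends on the $d$ margins only, exactly and whatever the copula. Reading one coordinate per observation, the mechanism behind the \textit{indetermination} coupling, is blind. We show that it is far from optimal. Up to universal constants, blind estimation of the $r$-th largest marginal mean, within $\eps\le 1/8$ and with probability $2/3$, takes $\sqrt{r(d+1-r)}/\eps^2$ observations, against at least $d/\eps^2$ with one coordinate per observation. Estimating all the marginal distribution functions takes $d/\eps^2$ observations, against $d\log(2d)/\eps^2$. For any Boolean function of the signs of the means, these being at least $\eps$ away from zero, the optimal size of a blind test is the block-multilinear degree divided by $\eps^2$, up to a factor logarithmic in that degree. In contrast, for fixed $d$, nearly balanced binary margins and asymptotically normal estimators, one coordinate per observation is optimal within a factor $\pi/2$, and no smaller constant works for all $d$.
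\end{abstract}

\section{Introduction}

Ranks are the standard way to study a copula without reference to the margins: when the margins are continuous, the law of the ranks does not depend on them. The opposite request has no standard answer. One wishes to publish something about the margins of a population and nothing about the way they are coupled. The empirical margins will not do, because their joint law depends on the coupling; see \cite{Plackett} for the $2\times2$ table. We call a statistic \textit{blind} when its law is a function of the margins alone, and we ask how many observations such a statistic needs.

\textit{Indetermination} suggests a solution. Given two densities $f,g$ on $[0,1]$ with $\min f+\min g\ge1$, Bertrand, Broniatowski and Marcotorchino \cite{BBM} study the coupling with density $f(x)+g(y)-1$. They observe that the average likelihood of any law against this density depends on that law only through its margins, and they interpret this as a protection against the extraction of correlation. That identity concerns a mean. The variance of the empirical average likelihood still contains the covariance of $f(U)$ and $g(V)$. However, their description of the admissible margins leads to a mechanism which hides the copula completely: keep one coordinate, chosen at random, and replace the other by a uniform variable. More generally, we call \textit{splitting scheme} any procedure which reads one coordinate of each observation, possibly in an adaptive way.

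For a single observation and a countable set of outputs, every blind statistic is a splitting scheme. For larger samples one can do much better. Consider $d$ margins on $[-1,1]$, an accuracy $\eps\le1/8$ and a probability of success $2/3$. Theorem~\ref{th:estimation} gives the following optimal sample sizes, up to universal constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
quantity estimated & blind statistics & splitting schemes\\ \hline
largest marginal mean & $\sqrt d/\eps^2$ & at least $d/\eps^2$\\
$r$-th largest marginal mean & $\sqrt{r(d+1-r)}/\eps^2$ & at least $d/\eps^2$\\
all the distribution functions & $d/\eps^2$ & $d\log(2d)/\eps^2$
\end{tabular}
\end{center}

The square roots are those of quantum search, although the data and the procedures are classical. Theorem~\ref{th:test} explains this. Suppose that all the means are at least $\eps$ away from zero, and that we must decide a non-constant Boolean function of their signs. Write $\mathrm D$ for its approximate degree, $\mathrm B$ for its block-multilinear degree and $\mathrm Q$ for its quantum query complexity. The least size $N$ of a blind test satisfies
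$$c\max\Big\{\mathrm D,\frac{\mathrm B}{\log 2\mathrm B}\Big\}\le\eps^2N\le C\min\{\mathrm Q,\ \mathrm B\log 2\mathrm B\}.$$
This determines $N$ up to logarithmic factors for every function, and up to constants for symmetric functions and read-once formulas.

Splitting does remain nearly optimal in the classical asymptotic regime. For a fixed number of nearly balanced binary margins, Theorem~\ref{th:gauss} describes, up to its boundary, the set of covariances of asymptotically normal blind estimators. The worst loss of splitting, over all dimensions, is exactly $\pi/2$.

Statistics whose law is free of a nuisance parameter are an old subject \cite{Basu}; see \cite{HWZ} for a recent asymptotic treatment. Blindness is also a zero-leakage case of the privacy framework of \cite{KM}. Later work on indetermination \cite{Bertrand} concerns the least squares coupling of general margins. We know of no earlier bound on the sample size that blindness requires.

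Several of our tools come from query complexity. Block-multilinear degree was introduced by Aaronson and Ambainis \cite{AA} to study quantum algorithms, and it does not characterize them \cite{AAIKS}. Theorem~\ref{th:test} identifies a statistical problem that it does characterize, up to logarithms. Substituting matrices in the polynomial of a quantum algorithm is the point of view of \cite{ABP}. Our error reduction (Lemma~\ref{lem:reduction}) is inspired by the purifiers and the uniform counters of \cite{BJY,BJ}. Those need a unitary oracle and its inverse, which a sample does not provide, so a different construction is required. The other main step is Lemma~\ref{lem:compression}, which obtains the factor $\eps^{-2}$ in the lower bounds by replacing the independence of a group of observations with their indetermination.

Section~\ref{sec:blind} relates blind statistics to indetermination and constructs blind tests. Section~\ref{sec:size} proves the three theorems. The proof of Lemma~\ref{lem:reduction} is in the appendix.

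\section{Blind statistics\label{sec:blind}}

\subsection{Definition and link with indetermination}

We set $S=[-1,1]^d$. The observations $W_1,\ldots,W_n$ are i.i.d.\ under an arbitrary law $P$ on $S$. Its margins are $\mu_1,\ldots,\mu_d$, with distribution functions $F_i$ and means $\theta_i$. The $r$-th largest mean is $\theta_{(r)}$. The letters $c,C$ and the symbols $O$, $\asymp$ refer to positive universal constants. A function on $(\mathbb R^d)^n$ is \textit{multi-affine} if it is affine in each of its $n$ vector arguments.

\begin{mydef}[Blind statistic]
A statistic of size $n$ is a Markov kernel $K$ from $S^n$ to a measurable space. It is blind if its output has the same law under any two laws $P,P'$ with the same margins.
\end{mydef}

A \textit{test} is a statistic with values $\pm1$. It is described by its conditional mean $\phi:S^n\to[-1,1]$, and it is blind if and only if $\E_P\phi$ depends only on the margins. This holds when $\phi$ is multi-affine, since then $\E_P\phi=\phi(\theta,\ldots,\theta)$.

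\begin{mydef}[Splitting scheme]
A splitting scheme reads one coordinate of each observation. The coordinate of $W_k$ is chosen from auxiliary randomness and from the values already read. The output is a function of this randomness and of the values read.
\end{mydef}

\begin{rem}[Composition]\label{rem:composition}
Suppose that each step of a procedure applies a blind statistic to fresh observations, and that this statistic and its size are chosen measurably from the earlier outputs. Then the list of outputs is blind, because each conditional law depends only on the margins. In particular, splitting schemes are blind. Likewise, a majority vote over $O(\log(1/\delta))$ repetitions reduces any fixed error probability below $1/2$ to $\delta$ and preserves blindness.
\end{rem}

Given a reference probability $\lambda$ on $[-1,1]$, the indetermination coupling of the margins of $P$ is the signed measure
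$$P^+=\sum_{i=1}^d\lambda^{\otimes(i-1)}\otimes\mu_i\otimes\lambda^{\otimes(d-i)}-(d-1)\lambda^{\otimes d}.$$
It has the margins of $P$. For $d=2$ and margins with densities $f,g$ relative to $\lambda$, its density is $f+g-1$. It governs every blind statistic, even when it is not positive.

\begin{prop}[Blindness and indetermination]\label{prop:plus}
Let $\phi$ be bounded and measurable on $S^n$. Then $\E_P\phi$ depends only on the margins if and only if $\E_P\phi=\int\phi\diff(P^+)^{\otimes n}$ for every $P$.
\end{prop}
\begin{proof}
The condition is clearly sufficient. Conversely, for $0\le t\le1/d$ the measures $(1-t)\lambda^{\otimes d}+tP$ and $(1-t)\lambda^{\otimes d}+tP^+$ are probabilities with the same margins. The integrals of $\phi$ against their $n$-th powers are polynomials in $t$ which agree on $[0,1/d]$. Hence they agree at $t=1$.
\end{proof}

\begin{prop}[Multi-affine form]\label{prop:affine}
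For any blind test $\phi$ of size $n$ there is a symmetric multi-affine function $H$, with $|H|\le1$ on $S^n$, such that $\E_P\phi=H(\theta,\ldots,\theta)$ for every law $P$ on $\{\pm1\}^d$.
\end{prop}
\begin{proof}
We may symmetrize $\phi$. Take $\lambda$ uniform on $\{\pm1\}$, so that $P^+(y)=2^{-d}(1+\langle\theta,y\rangle)$, and put
$$H(x^1,\ldots,x^n)=2^{-dn}\sum_{y^1,\ldots,y^n\in\{\pm1\}^d}\phi(y^1,\ldots,y^n)\prod_{k=1}^n\big(1+\langle x^k,y^k\rangle\big).$$
Property~\ref{prop:plus} gives $\E_P\phi=H(\theta,\ldots,\theta)=\E_PH$. Thus $\E_P(H-\phi)$, a homogeneous polynomial in the weights $P(y)$, vanishes identically. Its coefficients are positive multiples of the values of the symmetric function $H-\phi$. So $H=\phi$ at the vertices of $S^n$, where $|H|$ attains its maximum.
\end{proof}

\subsection{One observation, then two}

\begin{prop}[One observation]
A blind statistic of size $1$ with countably many values has the kernel of a splitting scheme.
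\end{prop}
\begin{proof}
Property~\ref{prop:plus} with $P=\delta_w$ shows that $K(z|w)=\sum_ia_{z,i}(w_i)$ for some bounded functions $a_{z,i}$. The infimum of this sum is the sum of the infima. After moving constants we may therefore suppose that all the $a_{z,i}$ are nonnegative. Since $\sum_i\sum_za_{z,i}(w_i)=1$ for every $w$, each $\sum_za_{z,i}$ is a constant $\alpha_i$. The scheme reads coordinate $i$ with probability $\alpha_i$ and returns $z$ with probability $a_{z,i}(w_i)/\alpha_i$.
\end{proof}

\begin{rem}[Constructive margins]
Let $d=2$ and let the margins have densities $r,s$ relative to $\lambda$. Read the second coordinate with probability $\alpha$, the first otherwise, and draw the unread one under $\lambda$. The result has density $f+g-1$, with $f=(1-\alpha)r+\alpha$ and $g=\alpha s+1-\alpha$. These are exactly the admissible margins found in \cite{BBM}.
\end{rem}

\begin{rem}[Two observations]
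Write $W_k=(U_k,V_k)$ and $\phi=\frac12(U_1U_2+U_1V_2+V_1U_2-V_1V_2)$. The bound $|\phi|\le1$ is the inequality of \cite{CHSH}. So $\phi$ is a blind test, with mean $\frac12\theta_1^2+\theta_1\theta_2-\frac12\theta_2^2$. No splitting scheme of size $2$ has this mean. Indeed, for laws on $\{\pm1\}^2$, a deterministic one has mean $\frac{1+\theta_i}2a+\frac{1-\theta_i}2a'$ with $a,a'\in\{\pm1,\pm\theta_1,\pm\theta_2\}$. The absolute values of its quadratic coefficients add up to at most $1$, and mixtures preserve this bound.
\end{rem}

\subsection{A constructive method for blind tests}

Suppose that each margin $i$ comes with a test which uses coordinate $i$ of $b$ observations. Cut the sample into \textit{blocks} of $b$ observations and apply all $d$ tests to each block. This produces i.i.d.\ vectors of signs. The probability $p_i$ that the $i$-th sign is $+1$ depends only on $\mu_i$, while the joint law of the $d$ signs depends on the copula. We say that margin $i$ is \textit{positive} if $p_i\ge1-\frac1{120}$ and \textit{negative} if $p_i\le\frac1{120}$. It may be neither.

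We shall encode these signs in \textit{contractions}, that is, square matrices of operator norm at most $1$. Let $\mathcal A$ be the algebra of uniform limits of polynomials in $d$ noncommuting variables. Uniformity is over all $d$-tuples of contractions of any common size. An element of $\mathcal A$ can in particular be evaluated at $d$ complex numbers of modulus at most $1$.

\begin{lemma}[Blind error reduction]\label{lem:reduction}
Let $0<\eta\le1/2$. There are a fixed unit vector $\xi$ and contractions $R=(R_1,\ldots,R_d)$, computed from the signs of at most $C/\eta$ blocks, with the following property. For every $P$ there is a random vector $\rho\in\mathbb C^d$, with $|\rho_i|\le1$ and with a law depending on $P$ only through $(p_1,\ldots,p_d)$, such that:
\begin{enumerate}
\item[(a)] $\E\langle\xi,\Phi(R)\xi\rangle=\E\,\Phi(\rho)$ for every $\Phi\in\mathcal A$;
\item[(b)] with probability at least $19/20$, we have $|\rho_i-1|\le\eta$ for all positive margins and $|\rho_i+1|\le\eta$ for all negative margins.
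\end{enumerate}
\end{lemma}
\begin{proof}
See appendix~\ref{sec:proof}.
\end{proof}

The number of blocks does not involve $d$ and contains no logarithm. We use the lemma as follows. If all the values of $\Phi\in\mathcal A$ are contractions, then
\begin{equation}\label{eq:test}
\phi=\re\langle\xi,\Phi(R)\xi\rangle
\end{equation}
is a test, and it is blind by (a). If $\sigma\in\{\pm1\}$ and $\sigma\re\Phi(\rho)\ge4/5$ on the event in (b), then $\sigma\E\phi\ge\frac{19}{20}\cdot\frac45-\frac1{20}>\frac13$. The test then answers $\sigma$ with probability at least $2/3$.

\begin{prop}[At least $r$ margins out of $d$]\label{prop:threshold}
Let $1\le r\le d$ and $r'=d+1-r$. There is a blind test on $O(\sqrt{rr'})$ blocks which, with probability at least $2/3$, answers $+1$ if at least $r$ margins are positive and $-1$ if at least $r'$ margins are negative. Nothing is assumed about the other margins.
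\end{prop}
\begin{proof}
For a matrix $Z$ write $\re Z=(Z+Z^*)/2$. Let $\mathcal A_+$ be the set of $Z\in\mathcal A$ for which there is a $\delta>0$ with $\re Z\succeq\delta$ at all tuples. This set is stable under sums and positive multiples. It is also stable under inversion. Indeed, with $\|\cdot\|$ the uniform norm, $\|1-hZ\|^2\le1-2h\delta+h^2\|Z\|^2<1$ for small $h>0$. A Neumann series gives $Z^{-1}\in\mathcal A$, and $\re Z^{-1}=(Z^{-1})^*(\re Z)Z^{-1}\succeq\delta/\|Z\|^2$. Hence $\mathcal A_+$ is stable under the parallel sum $A:B=(A^{-1}+B^{-1})^{-1}$.

Take $\eta=1/(40\sqrt{rr'})$ and $\kappa=1-\eta$, and put $Z_i=(1+\kappa R_i)(1-\kappa R_i)^{-1}$. This function of $R_i$ belongs to $\mathcal A_+$, because
$$\re Z_i=(1-\kappa R_i^*)^{-1}(1-\kappa^2R_i^*R_i)(1-\kappa R_i)^{-1}\succeq(1-\kappa^2)/4.$$
At a scalar $\rho_i$, the same formula gives
\begin{equation}\label{eq:impedance}
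|\rho_i-1|\le\eta\ \Rightarrow\ \re Z_i\ge\frac1{4\eta},\qquad|\rho_i+1|\le\eta\ \Rightarrow\ \re\frac1{Z_i}\ge\frac1{4\eta}.
\end{equation}

For a nonempty set $I$ of indices, define elements of $\mathcal A_+$ by
$$\Psi_1(I)=\sum_{i\in I}Z_i,\qquad\Psi_k(I)=\frac1k\sum_{i\in I}Z_i:\Psi_{k-1}(I\setminus\{i\})\quad(2\le k\le|I|),$$
and let $\Psi=\Psi_r(\{1,\ldots,d\})$. This recursion is classical \cite{ML,AMT}, and a similar network is used for quantum algorithms in \cite{Cornelissen}. If the $Z_i$ are positive numbers, then $\Psi_k=e_k/e_{k-1}$, where $e_k$ is the elementary symmetric polynomial. This follows by induction, since the $i$-th term of the sum equals $Z_ie_{k-1}(I\setminus\{i\})/e_{k-1}(I)$. Moreover, if $k$ of the positive numbers $Z_i$ are at least $M$, then
\begin{equation}\label{eq:symmetric}
ke_k=\sum_{|J|=k-1}\ \prod_{j\in J}Z_j\sum_{i\notin J}Z_i\ \ge\ Me_{k-1}.
\end{equation}

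For complex numbers $A,B$ with positive real parts, the Cauchy--Schwarz inequality gives
$$\re(A:B)=\Big|\frac B{A+B}\Big|^2\re A+\Big|\frac A{A+B}\Big|^2\re B\ \ge\ \re A:\re B.$$
Sums and parallel sums are increasing on positive numbers. By induction, for scalars, $\re\Psi$ is at least $e_r/e_{r-1}$ evaluated at the numbers $\re Z_i$.

Inversion exchanges sums and parallel sums. So $1/\Psi$ is built from the $Y_i=1/Z_i$ by the same kind of operations, and for positive $Y_i$ it equals $e_{r'}(Y)/e_{r'-1}(Y)$. Hence $\re(1/\Psi)$ is at least $e_{r'}/e_{r'-1}$ evaluated at the numbers $\re Y_i$.

Finally put $Z=\sqrt{r/r'}\,\Psi$ and $\Phi=(Z-1)(Z+1)^{-1}\in\mathcal A$. The values of $\Phi$ are contractions because $\re Z\succeq0$. Evaluate at $\rho$, on the event in (b). If $r$ margins are positive, \eqref{eq:impedance} and \eqref{eq:symmetric} give $\re Z\ge1/(4\eta\sqrt{rr'})=10$, so $|\Phi-1|\le2/11$. If $r'$ margins are negative, they give $\re(1/Z)\ge10$, so $|\Phi+1|\le2/11$. The test \eqref{eq:test} has the required properties.
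\end{proof}

\section{Optimal sample sizes\label{sec:size}}

\subsection{Estimation and testing}

\begin{theorem}[Blind estimation]\label{th:estimation}
Let $1\le r\le d$ and $0<\eps\le1/8$. Estimators are required to succeed with probability at least $2/3$ under every law on $S$.
\begin{enumerate}
\item[(i)] The least size of a blind estimator of $\theta_{(r)}$ within $\eps$ is $\asymp\sqrt{r(d+1-r)}/\eps^2$. A splitting scheme needs size at least $cd/\eps^2$.
\item[(ii)] The least size of a blind estimator $(G_1,\ldots,G_d)$ with $\max_i\|G_i-F_i\|_\infty\le\eps$ is $\asymp d/\eps^2$. For splitting schemes it is $\asymp d\log(2d)/\eps^2$.
\end{enumerate}
\end{theorem}

Let now $\Gamma$ be a non-constant function from a subset of $\{\pm1\}^d$ to $\{\pm1\}$.

\begin{mydef}[Blind sample size]
For $0<\eps\le1$, $N(\Gamma,\eps)$ is the least size of a blind test which answers $\Gamma(x)$ with probability at least $2/3$ whenever $x$ is in the domain of $\Gamma$ and $x_i\theta_i\ge\eps$ for all $i$.
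\end{mydef}

We compare it with three known quantities.
\begin{itemize}
\item The approximate degree $\mathrm D$ is the least degree of a real polynomial $p$ with $|p|\le1$ on $\{\pm1\}^d$ and $\Gamma p\ge1/3$ on the domain of $\Gamma$.
\item The block-multilinear degree $\mathrm B$ is the least $m$ for which a real multi-affine $H$ satisfies $|H|\le1$ on $S^m$ and $\Gamma(x)H(x,\ldots,x)\ge1/3$ on the domain. This is the quantity of \cite{AA,AAIKS}, written for outputs $\pm1$. Clearly $1\le\mathrm D\le\mathrm B$.
\item The quantum query complexity $\mathrm Q$ is the least number of queries of a quantum algorithm computing $\Gamma$ with error at most $1/3$ \cite{BBCMW}.
\end{itemize}
We need one standard consequence of the last definition, obtained by reducing the error to $1/20$ and writing out the mean output. There are $q=O(\mathrm Q)$, a unit vector $v$, unitary matrices $U_0,\ldots,U_{2q}$ and orthogonal projections $\Pi_0,\ldots,\Pi_d$ adding up to the identity such that, on the domain,
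\begin{equation}\label{eq:quantum}
\Gamma(x)\,\langle v,U_0O_xU_1\cdots O_xU_{2q}v\rangle\ge\frac9{10},\qquad O_x=\Pi_0+\sum_ix_i\Pi_i.
\end{equation}

\begin{theorem}[Blind testing]\label{th:test}
For every such $\Gamma$ and every $0<\eps\le1$,
$$c\max\Big\{\mathrm D,\frac{\mathrm B}{\log2\mathrm B}\Big\}\le\eps^2N(\Gamma,\eps)\le C\min\{\mathrm Q,\ \mathrm B\log2\mathrm B\}.$$
\end{theorem}

\begin{rem}[Examples]\label{rem:examples}
Let $\Gamma$ be symmetric and defined on all of $\{\pm1\}^d$. By \cite{Paturi} and \cite{BBCMW}, both $\mathrm D$ and $\mathrm Q$ are of order $\max_r\sqrt{r(d+1-r)}$, the maximum being over the $r$ such that $\Gamma$ changes between $r-1$ and $r$ positive signs. For a read-once AND--OR formula in $d$ variables, both are of order $\sqrt d$ \cite{ABKRT,Reichardt}. In these cases $N$ is determined up to constants.

For the Forrelation problem of \cite{AA} we get $N=O(\eps^{-2})$. A splitting scheme run on the law $\delta_x$ is a randomized query algorithm, so by \cite{AA} it needs size at least $c\sqrt d/\log d$.
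\end{rem}

\subsection{Compression of a sample by indetermination}

The next lemma turns a test on $n$ weakly informative observations into a multi-affine function of about $n\eps^2$ arguments.

\begin{lemma}[Compression]\label{lem:compression}
Let $m\ge1$ and $b\ge4$ be integers, let $n=mb$, and suppose $t=\eps\sqrt b\le1/30$. Let $H$ be symmetric and multi-affine, with $|H|\le1$ on $S^n$. Put
$$\widetilde H(x^1,\ldots,x^m)=H(b\eps x^1,\ldots,b\eps x^m,0,\ldots,0).$$
\begin{enumerate}
\item[(a)] On $S^m$ we have $|\widetilde H|\le(1+e^{-1/(2t^2)})^m$.
\item[(b)] For $x\in S$ we have $|\widetilde H(x,\ldots,x)-H(\eps x,\ldots,\eps x)|\le11t$.
\end{enumerate}
\end{lemma}
The factor $b\eps$ may be arbitrarily large, so $H$ is evaluated far outside $S^n$.

\begin{proof}
(a) Let $\sigma_1,\ldots,\sigma_b$ be independent uniform signs and $X=1+\eps(\sigma_1+\cdots+\sigma_b)$. This is the density of the indetermination coupling of $b$ signs of mean $\eps$. It is orthogonal to every product of two or more distinct signs. By symmetry and multi-affinity, whatever the remaining arguments,
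$$\E\big[X\,H(\sigma_1x,\ldots,\sigma_bx,\ \cdots)\big]=H(b\eps x,0,\ldots,0,\ \cdots).$$
Applying this to each of $m$ groups of $b$ arguments gives $|\widetilde H|\le(\E|X|)^m$. With $\ell=t^{-2}$, the inequality $u_-\le e^{-1-\ell u}/\ell$ yields
$$\E|X|=1+2\E X_-\le1+\frac2{e\ell}\,e^{-\ell+\ell^2t^2/2}\le1+e^{-1/(2t^2)}.$$

(b) For complex $z$ put
$$h(z)=H(zx,\ldots,zx)=\sum_{\sigma\in\{\pm1\}^n}H(\sigma_1x,\ldots,\sigma_nx)\prod_k\frac{1+z\sigma_k}2=\sum_{k=0}^nh_kz^k.$$
For real $|s|<1$, apply the Cauchy--Schwarz inequality under independent signs of mean $s$ to the ratio $\prod_k\frac{1+z\sigma_k}{1+s\sigma_k}$ minus $1$. This gives, for any $n$,
\begin{equation}\label{eq:chi}
|h(z)-h(s)|^2\le\Big(1+\frac{|z-s|^2}{1-s^2}\Big)^n-1.
\end{equation}

By symmetry, $H(s_1x,\ldots,s_nx)=\sum_kh_ke_k(s_1,\ldots,s_n)/\binom nk$. Therefore
$$\widetilde H(x,\ldots,x)=\sum_kh_k\eps^kb^k\binom mk\Big/\binom nk.$$
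Let $p=1/b$, $g(\omega)=1-p+pe^{\ii\omega}$ and $\gamma=\binom nmp^m(1-p)^{n-m}$. For $0\le k\le n$,
$$\frac1{2\pi}\int_{-\pi}^\pi g^{n-k}e^{\ii(k-m)\omega}\diff\omega=\binom{n-k}{m-k}p^{m-k}(1-p)^{n-m}=\gamma\,b^k\binom mk\Big/\binom nk,$$
all three terms being zero when $k>m$. With $z(\omega)=\eps e^{\ii\omega}/g(\omega)$, we obtain
$$\widetilde H(x,\ldots,x)-h(\eps)=\frac1{2\pi\gamma}\int_{-\pi}^\pi\big(h(z(\omega))-h(\eps)\big)\,g^ne^{-\ii m\omega}\diff\omega.$$

We bound the three factors. Since $m=np$, the usual Stirling bound gives $\gamma\ge1/\sqrt{8m}$. Next, $|g|^2=1-2p(1-p)(1-\cos\omega)$, with $p\le1/4$ and $1-\cos\omega\ge2\omega^2/\pi^2$, so $|g|^n\le e^{-m\omega^2/7}$. Lastly $|g|\ge1/2$, so $|z-\eps|=\eps(1-p)|e^{\ii\omega}-1|/|g|\le2\eps|\omega|$. As $n\eps^2=mt^2$, inequality \eqref{eq:chi} and $e^u-1\le ue^u$ give
$$|h(z)-h(\eps)|\le\sqrt{8m}\;t|\omega|\,e^{4mt^2\omega^2}.$$
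Since $4t^2\le\frac17-\frac18$, the difference to be bounded is at most
$$\frac{8mt}{2\pi}\int_{\mathbb R}|\omega|e^{-m\omega^2/8}\diff\omega=\frac{32}\pi t\le11t.$$
\end{proof}

\subsection{Proof of Theorem~\ref{th:test}}

\paragraph{Upper bounds.} As the test of margin $i$, take the sign of its mean over a block of size $b$. By Hoeffding's inequality it differs from $x_i$ with probability at most $e^{-b\eps^2/2}$.

With $b=O(\eps^{-2})$, each margin is positive or negative according to $x_i$. In \eqref{eq:quantum}, replace $O_x$ by the contraction $\Pi_0\otimes1+\sum_i\Pi_i\otimes R_i$, each $U_j$ by $U_j\otimes1$, and $v$ by $v\otimes1$. The scalar product becomes a noncommutative polynomial $\Phi(R)$ whose values are contractions. Changing one factor at a time gives $|\Phi(\rho)-\Phi(x)|\le2q\max_i|\rho_i-x_i|$. With $\eta=1/(20q)$, we have $\Gamma(x)\re\Phi(\rho)\ge4/5$ on the event in Lemma~\ref{lem:reduction}(b). The test \eqref{eq:test} shows that $N=O(\mathrm Q/\eps^2)$.

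With $b=O(\eps^{-2}\log2\mathrm B)$, the mean $y$ of the vector of signs satisfies $\|y-x\|_\infty\le1/(6\mathrm B)$. Apply the function $H$ in the definition of $\mathrm B$ to the sign vectors of $\mathrm B$ blocks. This is a blind test with mean $H(y,\ldots,y)$. An affine function bounded by $1$ on $S$ is $1$-Lipschitz for $\|\cdot\|_\infty$, so $\Gamma(x)H(y,\ldots,y)\ge1/6$. A majority vote gives $N=O(\eps^{-2}\mathrm B\log2\mathrm B)$.

\paragraph{Lower bounds.} A majority vote gives a blind test of size $n_0=O(N)$ with error at most $1/20$. We may view it as a test of any size $n\ge n_0$. Property~\ref{prop:affine} then provides $H$ such that, on the domain of $\Gamma$,
$$\Gamma(x)H(sx,\ldots,sx)\ge9/10\qquad(\eps\le s\le1).$$
First take $n=n_0$. The case $s=1$ shows that $n_0\ge\mathrm B\ge\mathrm D$. Since $\Gamma$ is not constant, some $x$ has $\Gamma(x)H(0,\ldots,0)\le0$. Then \eqref{eq:chi} between $0$ and $\eps$ gives $0.81\le e^{n_0\eps^2}-1$, hence $n_0\eps^2\ge1/2$.

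We now prove that $\mathrm D\le4n_0\eps^2/\tau^2$ for $\tau=1/30$, and that $\mathrm B\le4n_0\eps^2/\tau^2$ for $\tau^{-2}=900+2\log(3\mathrm B)$. These two bounds imply the theorem.

If $\eps>\tau/2$, they follow from $n_0\ge\mathrm B\ge\mathrm D$. Otherwise take $b=\lfloor\tau^2/\eps^2\rfloor\ge4$, $m=\lceil n_0/b\rceil$ and $n=mb$. Then
$$m\le1+2n_0\eps^2/\tau^2\le4n_0\eps^2/\tau^2,$$
and Lemma~\ref{lem:compression} applies with $t\le\tau$, so that $11t<0.4$. By part (b), the polynomial $\widetilde H(x,\ldots,x)$ is bounded by $1.4$ on $S$, and its product with $\Gamma$ is at least $1/2$ on the domain. Its degree is at most $m$. Multiplying it by $2/3$ shows that $\mathrm D\le m$.

For the second value of $\tau$, suppose that $m<\mathrm B$. Part (a) gives $|\widetilde H|\le(1+\frac1{3\mathrm B})^m<3/2$ on $S^m$. Then $\frac23\widetilde H$ contradicts the definition of $\mathrm B$. Hence $\mathrm B\le m$. \qed

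\subsection{Proof of Theorem~\ref{th:estimation}}

All the procedures below are blind by Remark~\ref{rem:composition}. We keep the notation $r'=d+1-r$.

\paragraph{Upper bound in (i).} We maintain an interval, initially $[-1,1]$, whose length after $j$ steps is $\Delta_j=2(2/3)^j$. We stop at the first $J$ with $\Delta_J\le\eps$ and return any point of the interval.

At step $j<J$, each margin is tested by comparing its mean over a block of size $O(\Delta_j^{-2})$ with the centre of the interval. If $\theta_{(r)}$ lies in the upper third, at least $r$ margins are positive. If it lies in the lower third, at least $r'$ are negative. We apply Property~\ref{prop:threshold}, with error reduced to $2^{j-J}/3$. We discard the lower third if the answer is $+1$, and the upper third otherwise. The probability of ever losing $\theta_{(r)}$ is less than $1/3$. The size is at most
$$C\sqrt{rr'}\sum_{j<J}(1+J-j)\Delta_j^{-2}=O(\sqrt{rr'}/\eps^2).$$

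\paragraph{Upper bound in (ii).} As in the robust quantum recovery of \cite{BNRW}, we use the fact that checking many estimates costs less than producing them. We also use the inequality $\mathbb P(\|\widehat F-F\|_\infty>u)\le2e^{-2bu^2}$ for the empirical distribution function of $b$ observations \cite{Massart}.

By repeating coordinates we may suppose $d=2^L$. Put $\delta_\ell=2^{-\ell-4}$, $\tau_0=\eps/2$ and $\tau_\ell=\tau_{\ell-1}+\eps/(4\ell^2)$, so that $\tau_\ell<\eps$. We define a procedure $A_\ell$ which estimates $2^\ell$ given margins within $\tau_\ell$, fails with probability at most $\delta_\ell$, and uses on average at most $c_\ell$ observations. The procedure $A_0$ returns an empirical distribution function, with $c_0=O(\eps^{-2})$.

A round of $A_\ell$ runs $A_{\ell-1}$ on each half of the margins, obtains estimates $G_i$, and then tests
$$\max_i\|F_i-G_i\|_\infty\le\tau_{\ell-1}\quad\textnormal{against}\quad\max_i\|F_i-G_i\|_\infty>\tau_\ell.$$
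For this we use Property~\ref{prop:threshold} with $r=1$. Margin $i$ is tested by comparing $\|\widehat F_i-G_i\|_\infty$ with $(\tau_{\ell-1}+\tau_\ell)/2$ on a block of size $O(\ell^4\eps^{-2})$. With error reduced to $\delta_\ell/2$, the check costs $O(2^{\ell/2}\ell^5\eps^{-2})$ observations. Rounds are repeated until the first hypothesis is accepted.

A round is accepted with probability at least $1-2\delta_{\ell-1}-\delta_\ell/2\ge1-5\delta_\ell\ge1/2$. It is accepted with an error larger than $\tau_\ell$ with probability at most $\delta_\ell/2$. Thus $A_\ell$ fails with probability at most $\delta_\ell$. By Wald's identity we may take
$$c_\ell=\frac{2c_{\ell-1}+C2^{\ell/2}\ell^5\eps^{-2}}{1-5\delta_\ell}.$$
The series $\sum\delta_\ell$ and $\sum2^{-\ell/2}\ell^5$ converge, so $c_L=O(d/\eps^2)$. We interrupt $A_L$ before any step which would bring the total above $4c_L$ observations. By Markov's inequality, the probability of failure is at most $\frac1{16}+\frac14<\frac13$.

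\paragraph{Lower bounds for blind statistics.} Put $s=4\eps\le1/2$. Let $\Gamma_r(x)=1$ if $x$ has at least $r$ positive signs, and $-1$ otherwise. The sign of an estimator in (i) decides $\Gamma_r$ at separation $s$. By Theorem~\ref{th:test} and Paturi's theorem (Remark~\ref{rem:examples}), its size is at least $c\sqrt{rr'}/\eps^2$. An estimator in (ii) gives every $\theta_i=1-\int_{-1}^1F_i$ within $2\eps$. So it recovers $x$ and decides every $\Gamma_r$, and we take $r=\lceil d/2\rceil$.

\paragraph{Splitting schemes.} These bounds are of a standard kind; compare \cite{FRPU}. Let $P_x$ be the law of independent signs with means $sx_i$, and let $n_i$ be the number of times coordinate $i$ is read. By the chain rule, the Kullback--Leibler divergence between the laws of the readings under $x$ and under $x$ with its $i$-th sign flipped is
$$s\log\frac{1+s}{1-s}\;\E_xn_i\le4s^2\,\E_xn_i.$$
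There is an $x$ at which $\max(r,r')\ge d/2$ different flips change $\Gamma_r$. One of them has $\E_xn_i\le2n/d$. Pinsker's inequality gives $n\ge cd/\eps^2$, in both (i) and (ii).

For the logarithm in (ii), draw $x$ uniformly. Given the readings, the $x_i$ are independent, with log-odds $\Lambda_i$. We have $\E[x_i\Lambda_i]\le4s^2\E n_i$ and $\E e^{-x_i\Lambda_i}=1$. Hence $\overline\Lambda=\frac1d\sum_i|\Lambda_i|$ has mean at most $4s^2n/d+2$. The conditional probability of recovering $x$ is at most
$$\prod_i(1+e^{-|\Lambda_i|})^{-1}\le(1+de^{-\overline\Lambda})^{-1}.$$
If $16s^2n/d+8\le\log d$, this is at most $1/2$ with probability at least $3/4$, and the scheme succeeds with probability at most $5/8<2/3$. Together with $n\ge cd/\eps^2$, this gives $n\ge cd\log(2d)/\eps^2$. Equal splitting and a union bound attain this order. \qed

\begin{rem}[Continuous laws]
The lower bounds use only laws on $\{\pm1\}^d$. Multiplying the coordinates by independent uniform variables on $[0,1]$ turns them into laws with densities, halves the means and preserves equality of margins. So, for $\eps\le1/16$, both theorems remain true if accuracy and blindness are required only for laws with a density.
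\end{rem}

\begin{rem}[Exactness]
These lower bounds concern exact blindness. Add a uniform noise of width $\eps$ to the $r$-th largest empirical mean. The resulting law is within total variation $C\eps^{-1}\sqrt{\log(2d)/n}$ of a law which depends only on $\theta_{(r)}$. A fixed positive leakage therefore costs only a logarithm of $d$ in Theorem~\ref{th:estimation}(i).
\end{rem}

\subsection{Gaussian limits}

We now fix $d$ and consider laws on $\{\pm1\}^d$. A sequence of statistics $T_n$ of size $n$ \textit{attains} a positive definite matrix $\Sigma$ if $T_n$ converges in law to $\mathcal N(h,\Sigma)$ for every $h\in\mathbb R^d$ and every sequence of laws with means $\theta=h/\sqrt n$.

\begin{theorem}[Efficiency of splitting]\label{th:gauss}
~
\begin{enumerate}
\item[(i)] If blind statistics attain $\Sigma$, then $\max_{x\in\{\pm1\}^d}x^\top\Sigma^{-1}x\le1$. If this maximum is less than $1$, then some blind statistics attain $\Sigma$.
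\item[(ii)] Splitting schemes attain $\Sigma$ if and only if $\Sigma^{-1}\preceq\diag(\alpha)$ for some probability vector $\alpha$.
\item[(iii)] If blind statistics attain $\Sigma$, then splitting schemes attain $\frac\pi2\Sigma$. No smaller constant works for all $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $W_k=\sigma_kx$, where the signs $\sigma_k$ have mean $0$ under one law and $1/\sqrt n$ under the other. The Kullback--Leibler divergence between the two samples tends to $1/2$. It decreases under a kernel and is lower semicontinuous for weak convergence. Hence $\frac12x^\top\Sigma^{-1}x\le\frac12$.

Conversely, suppose that the maximum is $1-\eta<1$. Then $\langle t,x\rangle^2\le(1-\eta)t^\top\Sigma t$ for all $x\in S$ and $t\in\mathbb R^d$. Define
$$k_n(z|W)=\frac1{(2\pi)^d}\int_{\mathbb R^d}e^{-\ii\langle t,z\rangle-t^\top\Sigma t/2}\prod_{k=1}^n\Big(1+\frac{\ii\langle t,W_k\rangle}{\sqrt n}\Big)\diff t.$$
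This function is real and multi-affine in $W$. Put $Y=n^{-1/2}\sum W_k$ and $M=n^{-1}\sum W_kW_k^\top$, so that $\Sigma-M\succeq\eta\Sigma$. The product has modulus at most $e^{t^\top Mt/2}$. For fixed $t$ it equals $\exp(\ii\langle t,Y\rangle+t^\top Mt/2+o(1))$, uniformly on $S^n$. Write $\varphi_A$ for the density of $\mathcal N(0,A)$. By dominated convergence,
$$\delta_n=\sup_{z,W}|k_n(z|W)-\varphi_{\Sigma-M}(z-Y)|\longrightarrow0.$$

Choose balls $V_n$ increasing to $\mathbb R^d$ whose volumes satisfy $\delta_n|V_n|\to0$. The function $(k_n+\delta_n)/(1+2\delta_n|V_n|)$ is nonnegative and has mass at most $1$ on $V_n$. Let $T_n$ have this conditional density on $V_n$, with the remaining mass at the origin. The kernel is multi-affine, so $T_n$ is blind. When $\theta=h/\sqrt n$, we have $\E k_n(z|W)=k_n(z|\theta,\ldots,\theta)\to\varphi_\Sigma(z-h)$. Scheff\'e's lemma concludes.

(ii) Let $\alpha_i$ be the limit, along a subsequence, of $\E n_i/n$ under $\theta=0$. The divergence between the readings under $0$ and under $h/\sqrt n$ is $-\frac12\sum_i\E n_i\log(1-h_i^2/n)$. As in (i), we obtain $h^\top\Sigma^{-1}h\le\sum_i\alpha_ih_i^2$ for all $h$. Conversely, the condition forces $\alpha_i>0$. Read coordinate $i$ in $\lfloor\alpha_in\rfloor$ observations, multiply the empirical means by $\sqrt n$, and add an independent $\mathcal N(0,\Sigma-\diag(\alpha)^{-1})$ vector.

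(iii) We use the positive semidefinite Grothendieck inequality \cite{Nesterov,AN}, in its dual form. For $J\succeq0$,
$$\min\{\operatorname{tr}A:\ A\textnormal{ diagonal},\ A\succeq J\}\le\frac\pi2\max_{x\in\{\pm1\}^d}x^\top Jx,$$
and $\pi/2$ is the best constant independent of $d$. With $J=\Sigma^{-1}$, parts (i) and (ii) give the first claim. For the second, perturb a nearly extremal $J$ to make it positive definite, and scale it so that the maximum is slightly less than $1$.
\end{proof}

\section{Conclusion}

Indetermination enters the problem of hiding a copula in three ways. It determines the law of every blind statistic. It gives the only blind mechanism for one observation with countably many outputs, and this mechanism is optimal within $\pi/2$ in the Gaussian regime of Theorem~\ref{th:gauss}. It also provides the compression argument behind the lower bounds.

With many margins, however, the best blind statistics are not splitting schemes. We found their sample size up to constants for the ordered means and for the distribution functions, and up to logarithmic factors for every Boolean function of separated signs. We do not know whether $\eps^2N(\Gamma,\eps)\asymp\mathrm B$ for every $\Gamma$. Our constructions use large matrices, and we make no claim about their running time.

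\appendix
\section{Proof of Lemma~\ref{lem:reduction}\label{sec:proof}}

The proof has four parts: the matrices $R_i$, the scalars $\rho_i$, the identity (a) and the estimate (b).

\subsection{The matrices}

Let $L=\lceil\log_2(1/\eta)\rceil$, $t_k=2^{k-L-2}$ and $M_k=\lceil40\pi(3/2)^k/t_k\rceil$. Index the blocks by the pairs $(k,j)$ with $1\le k\le L$ and $1\le j<M_k$. Their number is at most
$$40\pi\,2^{L+2}\sum_{k\ge1}(3/4)^k=O(1/\eta).$$
Let $\beta(k,j,i)$ be the sign given by the test of margin $i$ on block $(k,j)$.

With $a=7/8$ and $\beta=\pm1$, put
$$\psi_\beta(w)=\frac{w+a\beta}{1+a\beta w}.$$
Its power series converges absolutely on the closed unit disc. If $A$ is a contraction, so is $\psi_\beta(A)$, because
$$\|(1+a\beta A)v\|^2-\|(A+a\beta)v\|^2=(1-a^2)(\|v\|^2-\|Av\|^2)\ge0.$$

Start from $R_i^{(L+1)}=0$ on $\mathbb C$. For $k=L,\ldots,1$, define on $\mathbb C^{M_k}\otimes\cdots\otimes\mathbb C^{M_L}$
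$$R_i^{(k)}=\sum_{j=1}^{M_k-1}E_{j+1,j}\otimes\psi_{\beta(k,j,i)}\big(R_i^{(k+1)}\big),$$
where the $E_{j',j}$ are the matrix units. This is a block shift whose weights are contractions, so it is a contraction. Let $\xi_k$ be the unit vector of this space with equal positive entries, and let $\xi_{L+1}=1$. We take $R_i=R_i^{(1)}$ and $\xi=\xi_1$.

\subsection{The scalars}

Let $\Theta_1,\ldots,\Theta_L$ be independent, where $\Theta_k$ has on $[-\pi,\pi]$ the Fej\'er density
$$\frac1{2\pi M_k}\,\frac{\sin^2(M_k\omega/2)}{\sin^2(\omega/2)}\le\frac\pi{2M_k\omega^2}.$$
For integers $s\ge0$ we then have
\begin{equation}\label{eq:fejer}
\E e^{\ii s\Theta_k}=\Big(1-\frac s{M_k}\Big)_+,\qquad\mathbb P(|\Theta_k|>t_k)\le\frac\pi{M_kt_k}\le\frac1{40}\Big(\frac23\Big)^k.
\end{equation}
Put $\overline\psi_i=p_i\psi_1+(1-p_i)\psi_{-1}$, and define
$$\rho_i^{(L+1)}=0,\qquad\rho_i^{(k)}=e^{\ii\Theta_k}\,\overline\psi_i\big(\rho_i^{(k+1)}\big),\qquad\rho_i=\rho_i^{(1)}.$$
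These numbers have modulus at most $1$. Their joint law depends on $P$ only through $(p_1,\ldots,p_d)$.

\subsection{Equality of the moments}

We prove by downward induction on $k$ that, for every word $i_1,\ldots,i_s$,
\begin{equation}\label{eq:moments}
\E\big\langle\xi_k,R_{i_1}^{(k)}\cdots R_{i_s}^{(k)}\xi_k\big\rangle=\E\,\rho_{i_1}^{(k)}\cdots\rho_{i_s}^{(k)}.
\end{equation}
This is clear for the empty word and for $k=L+1$. Otherwise the product of matrices equals
$$\sum_{j=1}^{M_k-s}E_{j+s,j}\otimes\psi_{\beta(k,j+s-1,i_1)}\big(R_{i_1}^{(k+1)}\big)\cdots\psi_{\beta(k,j,i_s)}\big(R_{i_s}^{(k+1)}\big).$$
In each term, the $s$ signs of level $k$ come from $s$ different blocks. They are therefore independent, whatever the copula, and they are independent of the matrices of level $k+1$. Averaging over them, the left side of \eqref{eq:moments} becomes
$$\Big(1-\frac s{M_k}\Big)_+\E\Big\langle\xi_{k+1},\overline\psi_{i_1}\big(R_{i_1}^{(k+1)}\big)\cdots\overline\psi_{i_s}\big(R_{i_s}^{(k+1)}\big)\xi_{k+1}\Big\rangle.$$
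Expand each $\overline\psi_i$ in its absolutely convergent series and apply the induction hypothesis to each word. By \eqref{eq:fejer}, we obtain
$$\E e^{\ii s\Theta_k}\cdot\E\prod_{l=1}^s\overline\psi_{i_l}\big(\rho_{i_l}^{(k+1)}\big),$$
which is the right side of \eqref{eq:moments}. The case $k=1$ gives (a) for polynomials, and (a) passes to uniform limits.

\subsection{Concentration near $\pm1$}

By \eqref{eq:fejer}, with probability at least $19/20$ we have $|\Theta_k|\le t_k$ for all $k$. This event does not depend on $i$, and we work on it.

Let margin $i$ be positive. If $|w|\le1$ and $|w-1|\le1$, then $\re w\ge0$, and
$$|\psi_1(w)-1|=\frac{(1-a)|w-1|}{|1+aw|}\le\frac{|w-1|}8,\qquad|\psi_{-1}(w)-1|=\frac{(1+a)|w-1|}{|1-aw|}\le15|w-1|.$$
Hence $|\overline\psi_i(w)-1|\le(\frac18+\frac{15}{120})|w-1|=\frac14|w-1|$. We start from $|\rho_i^{(L+1)}-1|=1=2t_{L+1}$. If $|\rho_i^{(k+1)}-1|\le2t_{k+1}\le1$, then
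$$|\rho_i^{(k)}-1|\le t_k+\tfrac14\cdot2t_{k+1}=2t_k.$$
Therefore $|\rho_i-1|\le2t_1=2^{-L}\le\eta$.

Finally, $\psi_\beta(-w)=-\psi_{-\beta}(w)$. So the numbers $-\rho_i^{(k)}$ satisfy the same recursion with $p_i$ replaced by $1-p_i$. For a negative margin this gives $|\rho_i+1|\le\eta$, which completes (b). \qed

\begin{thebibliography}{99}

\bibitem{AA}
{\sc Aaronson, S., and Ambainis, A.}
Forrelation: a problem that optimally separates quantum from classical computing.
{\em SIAM Journal on Computing 47} (2018), 982--1038.

\bibitem{AAIKS}
{\sc Aaronson, S., Ambainis, A., Iraids, J., Kokainis, M., and Smotrovs, J.}
Polynomials, quantum query complexity, and Grothendieck's inequality.
In {\em CCC} (2016). arXiv:1511.08682.

\bibitem{ABKRT}
{\sc Aaronson, S., Ben-David, S., Kothari, R., Rao, S., and Tal, A.}
Degree vs.\ approximate degree and quantum implications of Huang's sensitivity theorem.
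In {\em STOC} (2021).

\bibitem{AN}
{\sc Alon, N., and Naor, A.}
Approximating the cut-norm via Grothendieck's inequality.
{\em SIAM Journal on Computing 35} (2006), 787--803.

\bibitem{AMT}
{\sc Anderson, W.~N., Morley, T.~D., and Trapp, G.~E.}
Symmetric function means of positive operators.
{\em Linear Algebra and its Applications 60} (1984), 129--143.

\bibitem{ABP}
{\sc Arunachalam, S., Bri\"et, J., and Palazuelos, C.}
Quantum query algorithms are completely bounded forms.
{\em SIAM Journal on Computing 48} (2019), 903--925.

\bibitem{Basu}
{\sc Basu, D.}
On the elimination of nuisance parameters.
{\em Journal of the American Statistical Association 72} (1977), 355--366.

\bibitem{BBCMW}
{\sc Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de~Wolf, R.}
Quantum lower bounds by polynomials.
{\em Journal of the ACM 48} (2001), 778--797.

\bibitem{BJ}
{\sc Belovs, A., and Jeffery, S.}
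Space-efficient quantum error reduction without log factors.
arXiv:2502.09249, 2025.

\bibitem{BJY}
{\sc Belovs, A., Jeffery, S., and Yolcu, D.}
Taming quantum time complexity.
{\em Quantum 8} (2024), 1444.

\bibitem{Bertrand}
{\sc Bertrand, P.}
Maximizing R\'enyi entropy over the transportation polytope: structure and algorithm.
arXiv:2601.09347, 2026.

\bibitem{BBM}
{\sc Bertrand, P., Broniatowski, M., and Marcotorchino, J.-F.}
Continuous indetermination and average likelihood minimization.
arXiv:2105.01348, 2021.

\bibitem{BNRW}
{\sc Buhrman, H., Newman, I., R\"ohrig, H., and de~Wolf, R.}
Robust polynomials and quantum algorithms.
{\em Theory of Computing Systems 40} (2007), 379--395.

\bibitem{CHSH}
{\sc Clauser, J., Horne, M., Shimony, A., and Holt, R.}
Proposed experiment to test local hidden-variable theories.
{\em Physical Review Letters 23} (1969), 880--884.

\bibitem{Cornelissen}
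{\sc Cornelissen, A.}
Quantum algorithms through graph composition.
arXiv preprint, 2025.

\bibitem{FRPU}
{\sc Feige, U., Raghavan, P., Peleg, D., and Upfal, E.}
Computing with noisy information.
{\em SIAM Journal on Computing 23} (1994), 1001--1018.

\bibitem{HWZ}
{\sc Hallin, M., Werker, B.~J.~M., and Zhou, B.}
Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances.
arXiv:2603.07273, 2026.

\bibitem{KM}
{\sc Kifer, D., and Machanavajjhala, A.}
Pufferfish: a framework for mathematical privacy definitions.
{\em ACM Transactions on Database Systems 39}, 1 (2014).

\bibitem{ML}
{\sc Marcus, M., and Lopes, L.}
Inequalities for symmetric functions and Hermitian matrices.
{\em Canadian Journal of Mathematics 9} (1957), 305--312.

\bibitem{Massart}
{\sc Massart, P.}
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
{\em The Annals of Probability 18} (1990), 1269--1283.

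\bibitem{Nesterov}
{\sc Nesterov, Y.}
Semidefinite relaxation and nonconvex quadratic optimization.
{\em Optimization Methods and Software 9} (1998), 141--160.

\bibitem{Paturi}
{\sc Paturi, R.}
On the degree of polynomials that approximate symmetric Boolean functions.
In {\em STOC} (1992), pp.~468--474.

\bibitem{Plackett}
{\sc Plackett, R.~L.}
The marginal totals of a $2\times2$ table.
{\em Biometrika 64} (1977), 37--42.

\bibitem{Reichardt}
{\sc Reichardt, B.}
Reflections for quantum query algorithms.
In {\em SODA} (2011), pp.~560--569.

\end{thebibliography}
\end{document}
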